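# Learning Features from Finite Prompts: A Sharp Threshold for the Benign Attention Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim & Suzuki (2024) showed that a mean-field MLP followed by linear attention has no spurious local minima when it learns $k$ nonlinear features from infinitely long prompts. They left open whether this survives at finite prompt length. We determine exactly how many MLP outputs are needed. For every finite prompt length, the landscape is free of spurious local minima for all input distributions and true features if and only if the MLP has at least $2k$ outputs. In that case one neuron of mass $s$ lowers the loss by $\Omega(s^4)$ at every suboptimal point, with no nondegeneracy assumption and a constant independent of the prompt length. The exponent four is optimal, so the strict saddle property fails. With only $k$ outputs, a broad class of problems has traps which miss $\lfloor k/2\rfloor$ features at all large finite prompt lengths. For infinite prompts, our argument improves the known curvature bound by a factor of $k$. It also gives a dimension-free rate for a birth-death scheme from every initialization.

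## 1 Introduction

A pretrained Transformer can solve a new regression problem from a few labeled examples in its prompt (Garg et al., 2022). When the tasks are linear in an unknown nonlinear representation, pretraining has to find that representation. This is a nonconvex problem even at infinite width.

Kim & Suzuki (2024) analyzed it for a two-layer MLP followed by a linear attention layer. Their Theorem 3.3 shows that every suboptimal nondegenerate point has a direction of descent or of negative curvature. The theorem takes the prompt length $n$ to be infinite and the MLP output dimension $p$ to equal the number $k$ of true features. Their Appendix C.4 notes that the landscape might not be benign for finite $n$, and argues that any spurious basins would be small. This leaves the following question:

*When is the attention landscape benign for prompts of finite length?*

The answer comes from an asymmetry that disappears at $n=\infty$. The best queries are the true features. The best keys are reweighted features, chosen to reduce the variance of the prompt average. The MLP has to supply both. We prove the following.

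- If $p\ge 2k$, every local minimum is global for every $n\ge1$ (Theorem 3.2, Corollary 3.3). The result is quantitative and allows label noise, singular feature covariances and unrealizable features.
- For $n=\infty$ and $p\geq k$, we improve the curvature bound of Kim & Suzuki by a factor of $k$ and extend it to finite steps and singular points (Theorem 3.2).
- For every finite $n$ and every $1\le p<2k$, some noiseless realizable problem has a spurious local minimum (Theorem 4.1). For $2\le p\le 2k-2$, a broad class of fixed problems has traps whose excess loss does not vanish as $n\to\infty$ (Theorem 4.2).
- A birth-death scheme converges at rate $O(1/t)$ from every initialization (Theorem 5.1), although saddles can be flat to third order (Proposition 3.4).

Appendices A–D contain the proofs for Sections 2–5.

### 1.1 Related Works

**In-context learning.** For fixed features, optimal linear attention at finite $n$ was studied by Zhang et al. (2024) and Ahn et al. (2023). Our Lemma 2.1 is an operator version of this standard calculation. Kim et al. (2024) prove minimax risk bounds for empirical risk minimizers of an MLP-attention model with finite prompts. The closest work is Kim & Suzuki (2024), from which we take the model, the elimination of the attention matrix, and the use of mixtures of measures as perturbations. We know of no later landscape theorem for this model at finite $n$.

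**Nonconvex mean-field dynamics.** Yamamoto et al. (2025) prove that a perturbed Wasserstein gradient flow reaches second-order stationary points in polynomial time. Lascu & Suzuki (2026) improve the complexity with a Newton-type method, and Kawata et al. (2026) study particle approximations. The global optimality guarantees in this line assume a strict saddle property, which fails for our objective at finite $n$. Birth-death dynamics were studied by Rotskoff et al. (2019) and used by Kim & Suzuki. The recursion behind our rate comes from greedy approximation (Jones, 1992; Barron, 1993).

**Landscape analyses.** With separate key and query networks, our problem would be reduced-rank regression, whose landscape is classical (Baldi & Hornik, 1989). Sharing one network gives an asymmetric factorization $hWh^*$, as in the DEDICOM model (Harshman, 1978). Using an idle dimension to escape a suboptimal point is a familiar idea (Journée et al., 2010; Haeffele & Vidal, 2017). Lemma 3.1 also covers the case in which no dimension is idle. Our traps are a form of the spurious valleys of Venturi et al. (2019).

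## 2 In-Context Feature Learning from Finite Prompts

**Notation.** We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Inner products of operators are Hilbert–Schmidt. The closed unit ball of $\mathbb R^p$ is $\mathbb D^p$, and $\Theta_p=\mathbb D^p\times\mathbb R^d$. The space $\mathscr P_2(\Theta_p)$ of probability measures with finite second moment carries the Wasserstein metric $\mathcal W_2$. Local minima refer to this metric.

### 2.1 Setup

Inputs are drawn from a distribution $\mathcal D$ on $\mathbb R^d$, and $f^\circ:\mathbb R^d\to\mathbb R^k$ is the true feature map. A task is a random vector $v$ with $\mathbb E[vv^\top]=I_k$. A prompt consists of i.i.d. inputs $x_1,\dots,x_n,x_{\rm qr}$, independent of $v$, and labels
$$y_i=v^\top f^\circ(x_i)+\varepsilon_i .$$
The noise is i.i.d., independent of everything else, and centered with variance $\tau^2\ge0$.

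Put $\sigma_w(x)=\sigma(w^\top x)$. A measure $\mu\in\mathscr P_2(\Theta_p)$ and a matrix $W\in\mathbb R^{p\times p}$ define the MLP and the prediction
$$h_\mu(x)=\int a\,\sigma_w(x)\,\mu(da,dw),\qquad \widehat y_{\rm qr}=\frac1n\sum_{i=1}^n y_i\,h_\mu(x_i)^\top W h_\mu(x_{\rm qr}).$$
For $n=\infty$, the average is replaced by its expectation given $v$ and $x_{\rm qr}$. The objectives are
$$\mathcal L^n_{\rm TF}(\mu,W)=\tfrac12\,\mathbb E\big(v^\top f^\circ(x_{\rm qr})-\widehat y_{\rm qr}\big)^2,\qquad \mathcal L_n(\mu)=\inf_W\mathcal L^n_{\rm TF}(\mu,W).$$
For $p=k$ and $\tau=0$, these are the objectives of Kim & Suzuki. The following assumption holds throughout.

**Assumption 1.** The activation $\sigma$ is Lipschitz and nonconstant, $|\sigma|\le R_1$, $\|f^\circ(x)\|\le R_1$, and $\mathbb E\|x\|^2<\infty$.

It implies that $\mu\mapsto h_\mu$ is Lipschitz from $\mathcal W_2$ to $L^2=L^2(\mathcal D)$. We call $f^\circ$ *realizable* if $f^\circ=h_{\mu^\circ}$ for some $\mu^\circ\in\mathscr P_2(\Theta_k)$. We also set
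$$m(x)=\|f^\circ(x)\|^2+\tau^2,\qquad \Lambda=R_1^2+\tau^2 .$$

### 2.2 Keys and Queries

Identify $h_\mu$ with the operator $\mathbb R^p\to L^2$ given by $z\mapsto z^\top h_\mu$. Identify $f^\circ$ with an operator $F:\mathbb R^k\to L^2$ in the same way. Let $V_\mu$ be the range of $h_\mu$ and $P=P_\mu$ the orthogonal projection onto it. We call $\mu$ *nonsingular* if $\dim V_\mu=p$. With $M$ denoting multiplication by $m$, define
$$N=M-FF^*,\qquad A=FF^*+\tfrac1nN .$$

**Lemma 2.1.** We have $N\succeq0$, $A\succeq M/n$ and $FF^*\preceq A\preceq M\preceq\Lambda I$. Moreover, $\mathcal L^n_{\rm TF}(\mu,W)=J(h_\mu Wh_\mu^*)$, where
$$2J(\kappa)=\|F^*(I-\kappa)\|_{\rm HS}^2+\tfrac1n\|N^{1/2}\kappa\|_{\rm HS}^2=\|F\|_{\rm HS}^2-2\operatorname{tr}(F^*\kappa F)+\operatorname{tr}(\kappa^*A\kappa). \tag{1}$$

Minimizing over $W$ separates into one regression for the queries $Q$ and another for the keys $U$.

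**Lemma 2.2.** Let $Q=PF$. There is $U:\mathbb R^k\to V_\mu$ with $PAU=Q$. Put $S_\mu=Q^*Q$ and $T_\mu=U^*AU$. The infimum over $W$ is attained at the kernel $\kappa_\mu=UQ^*$, and
$$2\mathcal L_n(\mu)=\|F\|_{\rm HS}^2-\operatorname{tr}(S_\mu T_\mu),\qquad 2\mathcal L_\infty(\mu)=\|F\|_{\rm HS}^2-\operatorname{tr}S_\mu. \tag{2}$$
For all $Q',U':\mathbb R^k\to V_\mu$,
$$S_\mu\succeq F^*Q'+Q'^*F-Q'^*Q',\qquad T_\mu\succeq F^*U'+U'^*F-U'^*AU'. \tag{3}$$
In particular, $S_\mu\preceq\Lambda T_\mu$.

Suppose $n<\infty$ and $m$ is bounded away from zero. The unconstrained minimizer of $J$ is $A^{-1}FF^*$, and $A^{-1}F$ has the same range as $M^{-1}F$. Its queries are therefore spanned by the coordinates of $f^\circ$, and its keys by those of $f^\circ/m$. Together these can occupy $2k$ dimensions, however large $n$ is.

## 3 Benign Landscape at Every Prompt Length

### 3.1 One Neuron Improves Both Regressions

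For $w\in\mathbb R^d$, consider the correlations of a neuron with the two residuals:
$$b(w)=(F-Q)^*\sigma_w,\qquad c(w)=(F-AU)^*\sigma_w .$$
A change of the shared network could help the queries and harm the keys. The next lemma shows that $2k$ outputs suffice to avoid this conflict.

**Lemma 3.1.** Let $p\ge2k$, $\mu\in\mathscr P_2(\Theta_p)$ and $w\in\mathbb R^d$. There are $a_s\in\mathbb D^p$, continuous in $s\in(0,1)$, such that $\mu_s=(1-s)\mu+s\delta_{(a_s,w)}$ satisfies
$$S_{\mu_s}\succeq S_\mu+\frac{s^2}{R_1^2}\,b(w)b(w)^\top,\qquad T_{\mu_s}\succeq T_\mu+\frac{s^2}{\Lambda R_1^2}\,c(w)c(w)^\top. \tag{4}$$
If only $p\ge k$, the same holds for the first inequality alone.

### 3.2 No Spurious Local Minima

We can now state the main theorem. Below, $\mu_s$ denotes the path of Lemma 3.1.

**Theorem 3.2 (quantitative benignity).** Let $\mu\in\mathscr P_2(\Theta_p)$ be arbitrary.

(i) Suppose $p\ge2k$ and $1\le n\le\infty$. Let $(\bar\mu,\bar W)$ be any model, of any output dimension, with $\mathcal E:=\mathcal L_n(\mu)-\mathcal L^n_{\rm TF}(\bar\mu,\bar W)>0$. There is $w$ such that
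$$\mathcal L_n(\mu_s)\le\mathcal L_n(\mu)-\frac{s^4\,\mathcal E^2}{36\,\Lambda R_1^4\,\|\bar W\|^2}\qquad\text{for all }s\in(0,1).$$

(ii) Suppose $p\ge k$, $n=\infty$ and $f^\circ$ is realizable. There is $w$ such that
$$\mathcal L_\infty(\mu_s)\le\mathcal L_\infty(\mu)-\frac{2s^2}{R_1^2}\,\mathcal L_\infty(\mu)^2\qquad\text{for all }s\in(0,1).$$
If $\mu$ is also nonsingular and $\mathcal L_\infty(\mu)>0$, there is a fixed $\theta\in\Theta_p$ with the following property. At $s=0$, the function $s\mapsto\mathcal L_\infty((1-s)\mu+s\delta_\theta)$ has either a negative first derivative, or a zero first derivative and a second derivative at most $-4\mathcal L_\infty(\mu)^2/R_1^2$.

(iii) Suppose $p\ge k$, $n<\infty$ and $m$ is a positive constant. If $\mu$ is not a global minimum, there is $w$ such that $\mathcal L_n(\mu_s)<\mathcal L_n(\mu)$ for all $s\in(0,1)$.

The curvature bound of Kim & Suzuki is $-4\mathcal L_\infty(\mu)^2/(kR_1^2)$, along a mixture with a rotated copy of $\mu^\circ$. Part (ii) removes the factor $k$ by mixing with a single neuron instead. Part (iii) shows that $k$ outputs suffice at every prompt length when the true features have constant norm.

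**Corollary 3.3.** Let $p\ge2k$ and $1\le n\le\infty$.

(a) Every local minimum of $\mathcal L_n$ is global.

(b) For every $\mu$ and $\epsilon>0$, a continuous path in $\{\mathcal L_n\le\mathcal L_n(\mu)\}$ joins $\mu$ to a point with loss at most $\inf\mathcal L_n+\epsilon$.

(c) If $n<\infty$ and $m>0$ almost surely, every local minimum $(\mu,W)$ of the joint loss $\mathcal L^n_{\rm TF}$ with $\mu$ nonsingular is global.

Thus benignity does not depend on optimizing the attention layer on a faster timescale.

### 3.3 Saddles Need Not Be Strict

**Proposition 3.4.** Let $n<\infty$ and $m\ge m_0>0$. If $\mu$ is nonsingular and $F^*h_\mu=0$, then
$$0\le\mathcal L_n(\mu)-\mathcal L_n(\nu)=O\big(\|h_\nu-h_\mu\|_{\rm HS}^4\big)\qquad\text{as }h_\nu\to h_\mu .$$
Such a $\mu$ exists whenever the neurons span at least $p+k$ dimensions. It is not a global minimum if $f^\circ$ is realizable and nonzero.

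At this point, mixing in any measure with weight $s$ changes the loss by $O(s^4)$. The exponent in Theorem 3.2(i) is therefore optimal for every $p$. The change is also $O(\mathcal W_2(\mu,\nu)^4)$, so $\mu$ is second-order stationary. Yet its loss is that of the zero predictor.

## 4 Spurious Minima Below the Threshold

### 4.1 Sharpness at Every Prompt Length

**Theorem 4.1 (sharp threshold).** Fix $\sigma$, a finite $n\ge1$, and integers $k,p$ with $1\le p\le2k-1$. There are a finitely supported $\mathcal D$ and a realizable $f^\circ$ with $F^*F\succ0$ such that, for $\tau=0$, the loss $\mathcal L_n$ has a nonsingular local minimum which is not global.

With its optimal attention matrix, this point is also a spurious local minimum of $\mathcal L^n_{\rm TF}$. Corollary 3.3 and Theorem 4.1 together show that $2k$ is the exact threshold for every finite $n$.

### 4.2 Traps for Arbitrarily Long Prompts

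The examples in Theorem 4.1 depend on $n$. We next show that benignity also fails for ordinary fixed problems.

Let $f^\circ$ be realizable with $F^*F\succ0$. Rotating $f^\circ$ does not change the loss, so assume $F^*F=\operatorname{diag}(r_1,\dots,r_k)$ with $r_1\ge\dots\ge r_k$. Let $\mathcal H$ be the closed span of the neurons. Given $j$, decompose it orthogonally as $\mathcal H=H_1\oplus H_2\oplus H_3$, where
$$H_1=\operatorname{span}(f^\circ_1,\dots,f^\circ_j),\qquad H_2=\operatorname{span}(f^\circ_{j+1},\dots,f^\circ_k).$$
Let $P_1,P_2,P_3$ be the corresponding projections.

**Theorem 4.2 (persistent traps).** Let $j$ be an integer with $p/2\le j<\min(p,k)$. Suppose that
$$m\ge m_0>0,\qquad r_j>r_{j+1},\qquad \operatorname{rank}(P_3MP_1)\ge p-j. \tag{5}$$
For every sufficiently large finite $n$, there is a nonempty open set $\mathcal U_n$ of nonsingular measures with the following properties.

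(i) A continuous path that starts in $\mathcal U_n$ and never exceeds its initial loss stays in $\mathcal U_n$.

(ii) Every $\mu\in\mathcal U_n$ satisfies
$$\mathcal L_n(\mu)-\inf\mathcal L_n\ge\frac12\sum_{i=j+1}^{\min(p,k)}r_i-\frac{1+k\Lambda}{2n}.$$

(iii) If $\dim\mathcal H<\infty$, then $\mathcal U_n$ contains a local minimum.

In the trap, $j$ outputs hold true features and the other $p-j$ improve their keys. Turning one of the latter towards a missing feature has a quadratic cost but only a quartic benefit. For $p=k\ge2$, the choice $j=\lceil k/2\rceil$ gives a trap that misses $\lfloor k/2\rfloor$ features.

**Remark 4.3.** The conditions (5) are mild. The first holds whenever $\tau>0$. For the third, suppose the inputs have a constant coordinate equal to one. Then $\mathcal H=L^2$, since shallow networks with biases and a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991, Theorem 1).

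Suppose also that $f^\circ(x)$ has a density on $\mathbb R^k$. If $P_3MFu=0$, then $(\|y\|^2+\tau^2)u^\top y$ agrees with a linear function of $y$ on a set of positive measure. This forces $u=0$, so $P_3MP_1$ has rank $j\ge p-j$. For example, (5) holds for every admissible $j$ when $\sigma=\tanh$, $x=(g,1)$ with $g\sim\mathcal N(0,I_k)$, $f_i^\circ(x)=\tanh(g_i)/(ik)$ and $\tau>0$.

The barrier we construct has height of order $1/n$, in line with the small basins anticipated by Kim & Suzuki. We do not claim that a random initialization enters the trap.

## 5 Convergence Rates with Birth-Death

Proposition 3.4 shows that second-order stationarity cannot certify success at finite $n$. Lemma 3.1 gives another route. Fix $\gamma\in(0,1)$ and a distribution $\pi$ on $\mathbb R^d$. From any $\mu^{(0)}$, obtain $\mu^{(t+1)}$ from $\mu^{(t)}$ as follows.

1. Draw a fresh $w\sim\pi$.
2. Replace a fraction $\gamma$ of the mass by the neuron $(a_\gamma,w)$ of Lemma 3.1.
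3. Apply any measurable update that does not increase $\mathcal L_n$, such as a period of Wasserstein gradient flow where it is defined.

The output weight $a_\gamma$ is computed from population moments by finite-dimensional linear algebra.

**Theorem 5.1 (global rate).** The following hold for all $t\ge1$.

(i) Let $p\ge2k$ and $1\le n\le\infty$. For any model $(\bar\mu,\bar W)$ whose $w$-marginal has density at most $R_4$ with respect to $\pi$,
$$\mathbb E\,\mathcal L_n(\mu^{(t)})\le\mathcal L^n_{\rm TF}(\bar\mu,\bar W)+\frac{36\,\Lambda R_1^4R_4\|\bar W\|^2}{\gamma^4\,t}.$$

(ii) Let $p\ge k$, $n=\infty$ and $f^\circ=h_{\mu^\circ}$, where the $w$-marginal of $\mu^\circ$ has density at most $R_4$ with respect to $\pi$. Then
$$\mathbb E\,\mathcal L_\infty(\mu^{(t)})\le\frac{R_1^2R_4}{2\gamma^2\,t}.$$

Part (ii) applies under the assumptions of Kim & Suzuki. Their Theorem 5.3 gives flow time $O(k^2/(\gamma\epsilon))$ once the loss is below $0.49\,\lambda_{\min}(F^*F)$. Our bound holds from every initialization and involves neither $k$, $d$ nor any eigenvalue, except through $R_4$. The algorithms differ, however. We compute the newborn's output weight instead of sampling it, and our bound counts births, which supply all the guaranteed progress.

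## 6 Conclusion

For finite prompts, the attention landscape is benign for all problems with $k$ true features exactly when the MLP has at least $2k$ outputs. Below this threshold, variance reduction competes with feature learning for the outputs and can trap training. At or above it, one neuron improves keys and queries together. Whether unmodified gradient flow avoids the flat saddles when $p\ge2k$ remains open.

## A Proofs for Section 2

**Proof of Lemma 2.1.** Jensen's inequality gives $\|F^*g\|^2\le\mathbb E[\|f^\circ\|^2g^2]$, so $FF^*\preceq M$. The operator inequalities follow from $A=(1-\frac1n)FF^*+\frac1nM$.

The operator $\kappa=h_\mu Wh_\mu^*$ has kernel $\kappa(x,x')=h_\mu(x)^\top Wh_\mu(x')$. Put $\tilde f(x')=\mathbb E_x[f^\circ(x)\kappa(x,x')]$. Given $v$ and $x_{\rm qr}=x'$, the prediction has mean $v^\top\tilde f(x')$ and variance
$$\tfrac1n\Big(\mathbb E_x\big[((v^\top f^\circ(x))^2+\tau^2)\kappa(x,x')^2\big]-(v^\top\tilde f(x'))^2\Big).$$
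Averaging the squared bias and the variance over $v$ and $x'$ gives the first expression in (1). Expanding it gives the second. ∎

**Proof of Lemma 2.2.** If $g\in V_\mu$ and $PAg=0$, then $\|F^*g\|^2\le\langle g,Ag\rangle=0$. So the range of $Q$ is orthogonal to the kernel of the self-adjoint map $PA|_{V_\mu}$, and $U$ exists.

As $W$ varies, $h_\mu Wh_\mu^*$ runs over all operators with $\kappa=P\kappa P$. The gradient of the convex function $J$ at $\kappa_\mu$ is
$$G=AUQ^*-FF^*,\qquad\text{and}\qquad PGP=QQ^*-QQ^*=0. \tag{6}$$
Hence $\kappa_\mu$ is optimal. Substituting $F^*U=T_\mu$ and $Q^*F=S_\mu$ into (1) gives the first formula in (2). For $n=\infty$ we have $P(AP-FF^*)P=0$, so $\kappa=P$ is also optimal. This gives the second formula.

The differences between the two sides in (3) are $(Q-Q')^*(Q-Q')$ and $(U-U')^*A(U-U')$, which are positive semidefinite. Taking $U'=Q/\Lambda$ gives $T_\mu\succeq S_\mu/\Lambda$. ∎

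We record two facts for later use.

**Continuity.** Suppose $n<\infty$, $m>0$ almost surely and $\mu$ is nonsingular. With $h=h_\mu$, the matrices $h^*h$ and $h^*Ah$ are invertible. The unique optimal attention matrix is
$$W_\mu=(h^*Ah)^{-1}h^*FF^*h\,(h^*h)^{-1}. \tag{7}$$
Nonsingularity is an open condition, so $W_\mu$, $\kappa_\mu$, $P_\mu$ and $\mathcal L_n$ are continuous near $\mu$.

**Realization.** Let $\mathcal B$ be the set of scalar multiples of networks $h_\nu$ with $\nu\in\mathscr P_2(\Theta_1)$. Mixtures and sign changes show that $\mathcal B$ is a linear space. It is a dense subspace of $\mathcal H$, and it contains the coordinates of any realizable $f^\circ$.

Every subspace of $\mathcal B$ of dimension at most $p$ equals $V_\mu$ for some $\mu$. Indeed, write it as $\operatorname{span}(h_{\nu_1},\dots,h_{\nu_p})$ and average the pushforwards of the $\nu_i$ under $(a,w)\mapsto(ae_i,w)$. Shrinking the output weights in this construction also shows that a map with coordinates in $\mathcal B$ becomes realizable after multiplication by a small positive constant.

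## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Write $h=h_\mu$, $b=b(w)$ and $c=c(w)$. If $b=c=0$, take $a_s=0$, which leaves $V_\mu$ unchanged.

Otherwise, write $Q=h\beta$ and $U=h\alpha$ with $\alpha,\beta\in\mathbb R^{p\times k}$. Since $p\ge2k$, the linear map $z\mapsto(\beta^\top z,\alpha^\top z)$ from $\mathbb R^p$ to $\mathbb R^{2k}$ either has a nontrivial kernel or is bijective. In both cases there are a unit vector $z$ and a number $u\ge0$ with
$$\beta^\top z=u\,b,\qquad \alpha^\top z=u\,c/\Lambda. \tag{8}$$

Set
$$\vartheta=\frac{s^2}{R_1^2},\qquad \bar\eta=\frac{s}{1-s},\qquad \lambda=\max\Big\{0,\frac{\vartheta}{\bar\eta}-u\Big\},\qquad \eta=\frac{\vartheta}{u+\lambda}.$$
Then $0<\eta\le\bar\eta$ and $0\le\lambda\le s(1-s)/R_1^2$. The weight $a_s=(\eta/\bar\eta)z$ lies in $\mathbb D^p$ and is continuous in $s$. We have $h_{\mu_s}=(1-s)h'$ with $h'=h+\eta\,\sigma_wz^\top$.

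Put $\phi=\vartheta\sigma_w+\lambda hz$. By (8),
$$Q':=h'(\beta+\lambda zb^\top)=Q+\phi b^\top,\qquad U':=h'(\alpha+\lambda zc^\top/\Lambda)=U+\phi c^\top/\Lambda .$$
Both maps take values in $V_{\mu_s}$. Since $\|\sigma_w\|$ and $\|hz\|$ are at most $R_1$,
$$\|\phi\|^2\le R_1^2(\vartheta+\lambda)^2\le\vartheta .$$
The ranges of $F-Q$ and $F-AU$ are orthogonal to $hz$. Hence $(F-Q)^*\phi=\vartheta b$ and $(F-AU)^*\phi=\vartheta c$. Applying (3) at $\mu_s$ gives
$$S_{\mu_s}\succeq S_\mu+(2\vartheta-\|\phi\|^2)\,bb^\top,\qquad T_{\mu_s}\succeq T_\mu+\Big(\frac{2\vartheta}{\Lambda}-\frac{\langle\phi,A\phi\rangle}{\Lambda^2}\Big)cc^\top .$$
Since $A\preceq\Lambda I$, this proves (4).

The bound on $S_{\mu_s}$ uses only the first equation in (8). For $p\ge k$ and $b\neq0$, that equation can be solved by the same argument. If $b=0$, take $a_s=0$. ∎

### B.2 Proof of Theorem 3.2

Write $S=S_\mu$ and $T=T_\mu$.

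**Part (i).** With $b=b(w)$ and $c=c(w)$, define $\rho(w)\ge0$ by
$$\rho(w)^2=R_1^2\Lambda\,b^\top Tb+R_1^2\,c^\top Sc+(b^\top c)^2 .$$
The trace of a product of two positive semidefinite matrices is monotone in each factor. So (2) and (4) give
$$2\big(\mathcal L_n(\mu)-\mathcal L_n(\mu_s)\big)\ge\vartheta\,b^\top Tb+\frac{\vartheta}{\Lambda}c^\top Sc+\frac{\vartheta^2}{\Lambda}(b^\top c)^2\ge\frac{s^4\rho(w)^2}{\Lambda R_1^4}. \tag{9}$$

It remains to find $w$ with large $\rho(w)$. We have $b-c=(AU-Q)^*\sigma_w$. Also, $\|AUb\|^2\le\Lambda b^\top Tb$ and $\|Qb\|^2=b^\top Sb\le\Lambda b^\top Tb$. Therefore
$$\|b\|^2=b^\top c+\langle(AU-Q)b,\sigma_w\rangle\le|b^\top c|+2R_1(\Lambda\,b^\top Tb)^{1/2}\le\sqrt5\,\rho(w).$$
The gradient in (6) decomposes as
$$-G=(F-AU)Q^*+Q(F-Q)^*+(F-Q)(F-Q)^* .$$
Consequently, for all $w,w'$,
$$\begin{aligned}|\langle\sigma_w,G\sigma_{w'}\rangle|&\le R_1\|Qc(w)\|+R_1\|Qb(w')\|+\|b(w)\|\,\|b(w')\|\\&\le\Big(1+\frac{\sqrt5}{2}\Big)\big(\rho(w)+\rho(w')\big).\end{aligned}$$

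Let $\bar\kappa=h_{\bar\mu}\bar Wh_{\bar\mu}^*$. By (6), $\langle G,\kappa_\mu\rangle=0$. Convexity of $J$ now gives
$$\mathcal E\le-\langle G,\bar\kappa\rangle=-\iint a^\top\bar Wa'\,\langle\sigma_w,G\sigma_{w'}\rangle\,d\bar\mu\,d\bar\mu\le(2+\sqrt5)\,\|\bar W\|\int\rho\,d\bar\mu. \tag{10}$$
In particular, $\bar W\ne0$. Since $(2+\sqrt5)^2<18$, some $w$ has $\rho(w)^2\ge\mathcal E^2/(18\|\bar W\|^2)$. Substituting into (9) proves (i).

**Part (ii).** By (2) and (4),
$$\mathcal L_\infty(\mu)-\mathcal L_\infty(\mu_s)\ge\frac{s^2}{2R_1^2}\|b(w)\|^2. \tag{11}$$
Since $F=\int\sigma_wa^\top d\mu^\circ$,
$$2\mathcal L_\infty(\mu)=\operatorname{tr}\big((F-Q)^*F\big)=\int a^\top b(w)\,d\mu^\circ\le\int\|b(w)\|\,d\mu^\circ. \tag{12}$$
Choosing $w$ with $\|b(w)\|\ge2\mathcal L_\infty(\mu)$ proves the displayed bound.

For the last claim, take $\theta=(z,w)$, with $z$ and $u$ as in B.1. The loss along this mixture is smooth near $s=0$ because $\mu$ is nonsingular. If $u=0$, then $a_s=z$ for every $s$, and the claim follows from the bound just proved. If $u>0$, apply (3) with
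$$Q'=(h+\bar\eta\sigma_wz^\top)\beta=Q+\bar\eta u\,\sigma_wb^\top .$$
The loss decreases by at least $\bar\eta u\|b\|^2-O(s^2)$, so the first derivative is negative.

**Part (iii).** When $m$ is constant, $U=Q\big((1-\frac1n)S+\frac mnI\big)^{-1}$. Thus
$$\operatorname{tr}(ST)=\operatorname{tr}\varphi(S),\qquad \varphi(x)=\frac{x^2}{(1-1/n)x+m/n},$$
and $\varphi$ is strictly increasing on $[0,\infty)$.

If $b(w)=0$ for all $w$, then $P_\nu F=P_\nu Q$ for every $\nu$. Hence $S_\nu\preceq S$, and $\mu$ is a global minimum. Otherwise choose $w$ with $b(w)\ne0$. By (4), no ordered eigenvalue of $S$ decreases and at least one increases. So the loss strictly decreases. ∎

### B.3 Remaining Proofs

**Proof of Corollary 3.3.** Since $w$ is fixed and $a_s$ is bounded, $\mu_s$ is continuous in $\mathcal W_2$ and tends to $\mu$ as $s\to0$. Theorem 3.2(i) gives (a).

For (b), fix a comparison model within $\epsilon/2$ of the infimum. As long as $\mathcal E>\epsilon/2$, the path $(\mu_s)_{0\le s\le1/2}$ never exceeds its initial loss and ends lower by a fixed amount. Concatenate finitely many such paths.

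For (c), convexity in $W$ forces $W=W_\mu$. By the continuity of (7), $\mu$ is then a local minimum of $\mathcal L_n$, and (a) applies. ∎

**Proof of Proposition 3.4.** From $A\succeq(m_0/n)I$ we get $T_\nu\preceq(n/m_0)S_\nu$. As $h_\nu\to h_\mu$,
$$S_\nu=F^*h_\nu(h_\nu^*h_\nu)^{-1}h_\nu^*F=O\big(\|h_\nu-h_\mu\|_{\rm HS}^2\big).$$
Since $S_\mu=0$, formula (2) gives the estimate.

If $\dim\mathcal B\ge p+k$, then $\mathcal B\cap\ker F^*$ contains a $p$-dimensional subspace, which equals $V_\mu$ for some $\mu$. If $f^\circ$ is realizable and nonzero, some $\nu$ has $S_\nu\ne0$. Then $\operatorname{tr}(S_\nu T_\nu)\ge\operatorname{tr}(S_\nu^2)/\Lambda>0$, so $\mathcal L_n(\nu)<\mathcal L_n(\mu)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

We build the input space from $k$ finite blocks, each of mass $1/k$. The $i$th feature is positive on the $i$th block and zero elsewhere. Blocks are added one at a time, and the features are rescaled at the end.

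At each stage, let $\omega_x$ be the mass of the point $x$ and work in the orthonormal basis of normalized point indicators. Then
$$F_{xi}=\sqrt{\omega_x}\,f_i^\circ(x),\qquad M=\operatorname{diag}\big(\|f^\circ(x)\|^2\big),\qquad A=\big(1-\tfrac1n\big)FF^*+\tfrac1nM .$$
The total mass is at most one, so $0\prec M/n\preceq A\preceq M$. Define $J$ by (1), and put
$$\kappa^\star=A^{-1}FF^*,\qquad D(\kappa)=2J(\kappa)-2J(\kappa^\star)=\|A^{1/2}(\kappa-\kappa^\star)\|_{\rm HS}^2 .$$
The number of points will always exceed the current value of $p$.

Let $\mathcal K_p$ be the set of matrices with $\kappa=P\kappa P$ for some orthogonal projection $P$ of rank $p$. It is closed, since these projections form a compact set. For a set $Z$ of matrices, let $D_p(Z)=\inf_{\mathcal K_p\cap Z}D$. Call an open set $\mathcal O$ of matrices a *$p$-well* if
$$\inf_{\mathcal K_p}D<D_p(\overline{\mathcal O})<D_p(\partial\mathcal O).$$

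**Step 1: one block has a 1-well.** Take two points with masses $\omega$ and $\omega/(20n)$, summing to $1/k$. Give them feature values $1$ and $K=100n^2$. Then $F=\sqrt\omega\,(1,B)^\top$ with $B^2=K^2/(20n)$.

For $g\ne0$, the minimum of $2J$ over the multiples of $gg^\top$ is $\|F\|^2-\omega^2\Phi(g)$, where
$$\Phi(g)=\frac{(g_1+Bg_2)^4}{\|g\|^2\,g^\top Ag}.$$
The bounds on $A$ give $\Psi\le\Phi\le n\Psi$, where
$$\Psi(g)=\frac{(g_1+Bg_2)^4}{(g_1^2+g_2^2)(g_1^2+K^2g_2^2)}.$$
We have $\Psi(1,0)=1$ and $\Psi(0,1)=B^4/K^2=25n^2$. If $B|g_2|\le|g_1|$, then $\Psi\le16$. If $B|g_2|=|g_1|$, then $\Psi\le16B^2/K^2=4/(5n)$. Hence
$$\sup_{B|g_2|=|g_1|}\Phi\le\tfrac45<1\le\sup_{B|g_2|\le|g_1|}\Phi\le16n<25n^2\le\sup\Phi .$$
So $\mathcal O=\{\kappa:B^2|\kappa_{22}|<|\kappa_{11}|\}$ is a 1-well.

**Step 2: adding a block.** Suppose the current problem has a $p$-well $\mathcal O$, and let $q\in\{0,1,2\}$. We add a block, depending on a large parameter $\Gamma$, so that the enlarged problem has a $(p+q)$-well.

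Primes denote the enlarged problem. Its matrices are block diagonal: $A'=A\oplus A_\Gamma$, and the unconstrained minimizer is $\kappa^\star\oplus\kappa_\Gamma^\star$. Let $\Pi\kappa$ be the old diagonal block of $\kappa$. Then $D'(\kappa)\ge D(\Pi\kappa)$. We will show that, for every closed $Z$,
$$D'_{p+q}(\Pi^{-1}Z)\longrightarrow D_p(Z)\qquad\text{as }\Gamma\to\infty. \tag{13}$$
Preimages under the linear surjection $\Pi$ commute with closure and boundary. Applying (13) to the whole space, to $\overline{\mathcal O}$ and to $\partial\mathcal O$ then shows that $\Pi^{-1}\mathcal O$ is a $(p+q)$-well for large $\Gamma$.

For $q=0$, add one point with feature value $1/\Gamma$. If $\kappa\in\mathcal K'_p$, then $\Pi\kappa\in\mathcal K_p$, which gives the lower bound in (13). The upper bound follows from $D'(\kappa\oplus0)=D(\kappa)+O(\Gamma^{-2})$.

For the other cases, put $\zeta=\frac1n+(1-\frac1n)\frac1k$.

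- For $q=1$, add one point with feature value $\Gamma$. Then $A_\Gamma=\zeta\Gamma^2$ and $\kappa^\star_\Gamma=1/(k\zeta)$.
- For $q=2$, add two points of equal mass with feature values $1$ and $\Gamma$. On this block $A_\Gamma\succeq I/n$ and $A_\Gamma M^{-1}F=\zeta F$. Hence
$$\kappa^\star_\Gamma=\frac1{2k\zeta}\begin{pmatrix}1&\Gamma\\ \Gamma^{-1}&1\end{pmatrix}.$$

In both cases $\kappa\in\mathcal K_p$ implies $\kappa\oplus\kappa_\Gamma^\star\in\mathcal K'_{p+q}$ and $D'(\kappa\oplus\kappa^\star_\Gamma)=D(\kappa)$. This gives the upper bound in (13).

For the lower bound, take a sequence $\Gamma\to\infty$ and matrices $\kappa_\Gamma=P_\Gamma\kappa_\Gamma P_\Gamma$ such that $P_\Gamma$ has rank $p+q$, $\Pi\kappa_\Gamma\in Z$, and $D'(\kappa_\Gamma)$ has a finite limit. Since $A'$ is uniformly positive definite, $\kappa_\Gamma-\kappa^\star\oplus\kappa^\star_\Gamma$ is bounded. Pass to a subsequence along which $P_\Gamma\to P_\infty$ and $\Pi\kappa_\Gamma\to\kappa_\infty\in Z$.

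The range of $P_\infty$ contains all $q$ new basis vectors. For $q=1$, we have $A_\Gamma\to\infty$, so the new row of $\kappa_\Gamma$ tends to a nonzero multiple of the new basis vector. That row lies in the range of $P_\Gamma$. For $q=2$, the matrix $\kappa_\Gamma/\Gamma$ tends to a nonzero multiple of $e'e''^\top$, where $e',e''$ are the two new basis vectors. Both must lie in the range of $P_\infty$.

The range of $P_\infty$ is therefore the sum of the new coordinate space and a $p$-dimensional subspace $V$ of the old one. The rows and columns of $\kappa_\Gamma$ with old indices are bounded and lie in the range of $P_\Gamma$. It follows that all rows and columns of $\kappa_\infty$ lie in $V$. Thus $\kappa_\infty\in\mathcal K_p\cap Z$, and
$$\lim D'(\kappa_\Gamma)\ge D(\kappa_\infty)\ge D_p(Z).$$
This proves (13).

**Step 3: realization.** Starting from Step 1, we reach any $p\in\{1,\dots,2k-1\}$ by $k-1$ applications of Step 2. Place the resulting $d$ points at the standard basis vectors of $\mathbb R^d$. Then $\sigma_w$ takes the values $\sigma(w_1),\dots,\sigma(w_d)$. Since $\sigma$ is nonconstant, differences of neurons give nonzero multiples of all point indicators, so $\mathcal B=L^2$.

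Multiply $f^\circ$ by a small positive constant to make it realizable. As $\tau=0$, this only multiplies $J$ by a positive constant, and the well is preserved.

By coercivity, $J$ attains its minimum over $\mathcal K_p\cap\overline{\mathcal O}$ at some $\kappa^\dagger$. The definition of a well forces $\kappa^\dagger\in\mathcal O$. Choose a nonsingular $\mu$ with $\kappa^\dagger=P_\mu\kappa^\dagger P_\mu$. Then $\kappa^\dagger$ is a local minimum of the strictly convex function $J$ on $\{\kappa=P_\mu\kappa P_\mu\}$, so $\kappa^\dagger=\kappa_\mu$.

By continuity, $\kappa_\nu\in\mathcal K_p\cap\mathcal O$ for $\nu$ near $\mu$. Hence $\mu$ is a local minimum of $\mathcal L_n$. It is not global, because every element of $\mathcal K_p$ is the kernel of some model. ∎

### C.2 Proof of Theorem 4.2

In this proof all norms of operators are Hilbert–Schmidt. Put $q=p-j$, so that $1\le q\le j$, and put $\epsilon=n^{-1/2}$. Constants in $O(\cdot)$ depend on the problem but not on $n$ or $\mu$.

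Split $F=(F_1,F_2)$ after the first $j$ coordinates. Define
$$Y=Y_\mu=\sqrt n\,F_2^*P_\mu,\qquad \ell(\mu)=n\Big(2\mathcal L_n(\mu)-\sum_{i>j}r_i\Big).$$
Since $\kappa=\kappa_\mu$ satisfies $\kappa=P\kappa P$, formula (1) becomes
$$\ell=n\|F_1^*(I-\kappa)\|^2+\|Y\kappa\|^2-2\langle Y,Y\kappa\rangle+\|N^{1/2}\kappa\|^2. \tag{14}$$

**Step 1: the variance reduction problem.** For operators $X=P_3XP_1$, let
$$\psi(X)=\|N^{1/2}(P_1+X)\|^2,\qquad \psi_i=\inf_{\operatorname{rank}X\le i}\psi(X).$$
Since $F^*P_3=0$, we have $P_3N=P_3M$. Let $M_3$ be the compression of $M$ to $H_3$, so that $M_3\succeq m_0I$. Completing the square gives
$$\psi(X)=\text{const}+\|M_3^{1/2}X+M_3^{-1/2}P_3MP_1\|^2 .$$
By the Eckart–Young theorem, $\delta:=\psi_{q-1}-\psi_q$ is the square of the $q$th singular value of $M_3^{-1/2}P_3MP_1$. It is positive by (5).

The set $\{\psi\le\psi_q+\delta/2\}$ is bounded, and $\psi$ is Lipschitz on bounded sets. So this set has positive distance from the operators of rank at most $q-1$. Its members have rank at most $j$, and hence their $q$th singular values are at least some $c_1>0$. Fix
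$$c_0=\min\Big\{1,\ c_1^2,\ \frac{r_j}{r_{j+1}}-1\Big\},\qquad \xi^2=\min\Big\{1,\ \frac\delta8,\ \frac{c_0m_0}{4}\Big\}.$$

Steps 2 and 3 prove the following.

**Claim.** For large $n$, if $\|Y_\mu\|\le\xi$ and $\ell(\mu)\le\psi_q+\xi^2$, then $\mu$ is nonsingular and
$$\ell(\mu)\ge\psi_q+\tfrac34c_0\|Y_\mu\|^2-O(\epsilon). \tag{15}$$

**Step 2: expansion of the loss.** The two middle terms in (14) sum to at least $\frac12\|Y\kappa\|^2-2$. Hence
$$n\|F_1^*(I-\kappa)\|^2,\qquad \|Y\kappa\|^2=n\|F_2^*\kappa\|^2,\qquad \|N^{1/2}\kappa\|^2$$
are all $O(1)$. It follows that $P_1\kappa=P_1+O(\epsilon)$ and $P_2\kappa=O(\epsilon)$. Moreover,
$$m_0\|\kappa\|^2\le\|N^{1/2}\kappa\|^2+\|F^*\kappa\|^2=O(1).$$
Set $X=P_3\kappa P_1$ and $\Delta=P_3\kappa(I-P_1)$. Both are $O(1)$. The range of $\kappa$ lies in $\mathcal H$, so
$$\kappa=P_1+X+\Delta+O(\epsilon).$$

We bound the terms of (14) in turn. Since $(I-\kappa)(I-P)=I-P$ and $YP_1=-\sqrt n\,F_2^*(I-P)P_1$,
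$$n\|F_1^*(I-\kappa)\|^2\ge nr_j\|P_1(I-P)\|^2\ge\frac{r_j}{r_{j+1}}\|YP_1\|^2. \tag{16}$$
Using $X=XP_1$ and $\Delta P_1=0$, we get
$$\begin{aligned}\|Y\kappa\|^2-2\langle Y,Y\kappa\rangle&=\|YX\|^2-\|YP_1\|^2+\|Y\Delta\|^2-2\langle Y,Y\Delta\rangle+O(\epsilon),\\ \|N^{1/2}\kappa\|^2&\ge\psi(X)+m_0\|\Delta\|^2-O(\epsilon).\end{aligned}$$
Now $\langle Y,Y\Delta\rangle\le\|Y\|^2\|\Delta\|$, and $m_0\|\Delta\|^2-2\|Y\|^2\|\Delta\|\ge-\|Y\|^4/m_0$. Also $\|Y\|^4/m_0\le\frac{c_0}4\|Y\|^2$ by the choice of $\xi$. Summing gives
$$\ell\ge\psi(X)+c_0\|YP_1\|^2+\|YX\|^2-\tfrac{c_0}{4}\|Y\|^2-O(\epsilon). \tag{17}$$

**Step 3: every output is in use.** By (17), $\psi(X)\le\psi_q+2\xi^2+O(\epsilon)\le\psi_q+\delta/2$ for large $n$. Let $E\subseteq H_3$ be spanned by the top $q$ left singular vectors of $X$, with projection $P_E$. Step 1 gives $XX^*\succeq c_1^2P_E$.

By (16), $(I-P)P_1=O(\epsilon)$. The identity $(I-P)\kappa P_1=0$ then gives $(I-P)X=O(\epsilon)$, and hence $(I-P)P_E=O(\epsilon)$. The projection $\bar P=P_1+P_E$ has rank $p$, so
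$$0\le\|P-\bar P\|^2=\dim V_\mu-p+2\|(I-P)\bar P\|^2=\dim V_\mu-p+O(\epsilon^2).$$
Since $\dim V_\mu\le p$, for large $n$ this forces $\dim V_\mu=p$ and $P=\bar P+O(\epsilon)$.

It follows that $X=P_EX+O(\epsilon)$, and so $\psi(X)\ge\psi_q-O(\epsilon)$. From $Y=YP$ we also get
$$\|Y\|^2=\|YP_1\|^2+\|YP_E\|^2+O(\epsilon).$$
Finally, $\|YX\|^2\ge c_0\|YP_E\|^2$. Substituting these three estimates into (17) proves the claim.

**Step 4: the trap.** Define
$$\mathcal S_n=\{\mu:\ell(\mu)<\psi_q+c_0\xi^2/2\},\qquad \mathcal U_n=\{\mu\in\mathcal S_n:\|Y_\mu\|\le\xi\}.$$
For large $n$, the claim shows that every $\mu\in\mathcal U_n$ is nonsingular and has $\|Y_\mu\|<\xi$. By continuity at nonsingular points, $\mathcal U_n$ is open.

On the whole space, including the singular measures,
$$\|Y_\mu\|^2=n\sup_{\beta\in\mathbb R^{p\times(k-j)}}\big(2\langle F_2,h_\mu\beta\rangle-\|h_\mu\beta\|^2\big)$$
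is lower semicontinuous. So $\mathcal U_n$ is also relatively closed in the sublevel set $\mathcal S_n$. A continuous path in $\mathcal S_n$ cannot leave it, which proves (i).

To see that $\mathcal U_n$ is nonempty, note that $H_1,H_2\subseteq\mathcal B$. Hence $\mathcal B\cap H_3=P_3\mathcal B$ is dense in $H_3$. Choose $X$ of rank at most $q$, with range in $\mathcal B\cap H_3$, such that $\psi(X)<\psi_q+c_0\xi^2/2$. Take $\mu$ with $V_\mu=H_1+\operatorname{range}X$. Then $Y_\mu=0$, and the admissible kernel $P_1+X$ shows that $\ell(\mu)\le\psi(X)$.

For $\mu\in\mathcal U_n$, formula (1) gives
$$2\mathcal L_n(\mu)\ge\|F_2^*(I-P)\|^2\ge\sum_{i>j}r_i-\frac1n .$$
On the other hand, the projection onto the first $\min(p,k)$ true features is the kernel of a model. Using it in (1) gives
$$2\inf\mathcal L_n\le\sum_{i>\min(p,k)}r_i+\frac{k\Lambda}n .$$
This proves (ii).

If $\dim\mathcal H<\infty$, then $\mathcal B=\mathcal H$. The loss depends only on $V_\mu$ and is continuous on the compact set of $p$-dimensional subspaces with $\|Y\|\le\xi$. A measure realizing a minimizer on that set lies in $\mathcal U_n$ and minimizes $\mathcal L_n$ over this open set. This proves (iii). ∎

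## D Proofs for Section 5

**Proof of Theorem 5.1.** For (i), let $\mathcal E_t=\mathcal L_n(\mu^{(t)})-\mathcal L^n_{\rm TF}(\bar\mu,\bar W)$. If $\bar W=0$, then $\mathcal E_t\le0$ and there is nothing to prove.

Otherwise, apply (10) at $\mu^{(t)}$. Jensen's inequality and the density bound give
$$(\mathcal E_t)_+^2\le18\,\|\bar W\|^2R_4\int\rho^2\,d\pi .$$
Average (9) over $w\sim\pi$ with $s=\gamma$. The third step of the scheme does not increase the loss, so
$$\mathbb E[\mathcal E_{t+1}\mid\mu^{(t)}]\le\mathcal E_t-\delta\,(\mathcal E_t)_+^2,\qquad \delta=\frac{\gamma^4}{36\,\Lambda R_1^4R_4\|\bar W\|^2}.$$
For (ii), equations (11) and (12) give the same recursion with $\mathcal E_t=\mathcal L_\infty(\mu^{(t)})$ and $\delta=2\gamma^2/(R_1^2R_4)$.

In both cases, Jensen's inequality shows that $e_t=\mathbb E\,\mathcal E_t$ satisfies $e_{t+1}\le e_t-\delta(e_t)_+^2$. If $e_t\le0$, the bound holds. If $e_t>0$, then all earlier terms are positive and $1/e_{i+1}\ge1/e_i+\delta$ for $i<t$. Hence $e_t\le1/(\delta t)$. ∎
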